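# A Fourth-Root Law for Single-Shift Splitting Iterations in Homogeneous 2-D Neutron Transport

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how far the self-adjoint and m-accretive splitting (SAS) iteration can be accelerated by recombining its two half steps, with a single shift. The model is the undiscretized 2-D transport equation with constant cross sections, isotropic scattering of ratio $c$, and velocities uniform in the unit disc. The SAS rate of convergence per sweep is about $2(1-c)^{1/2}$.

In the infinite medium, Krylov acceleration improves this worst-case rate by a factor $\sqrt2$ at best as $c\to1$. We find the exact infimum of the spectral radius over all stationary recombinations with one sweep per step. It corresponds to a rate asymptotic to $4((1-c)/27)^{1/4}$. For $c$ near 1, no adaptive recombination has an asymptotic rate more than $2.24$ times larger.

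On a square with vacuum boundary conditions, a nested iteration also attains the order $(1-c)^{1/4}$. This order is optimal among linear methods whose coefficients and error bounds are independent of the optical thickness.

## 1 Introduction

Transport problems in which nearly every collision is a scattering are common in reactor physics and radiative transfer. Iterations based on transport sweeps converge slowly on them [1].

Awono and Tagoudjeu introduced the SAS iteration for such problems [2]. It alternates a collision solve and a sweep, both shifted by a parameter $\alpha$, and contracts by a factor $\beta(\alpha)$. In [3] they applied a minimal residual algorithm to the associated 2 by 2 system, and proved that each step multiplies the squared residual by at most $(3+\beta(\alpha))/4$. Preconditioned versions are studied in [4]. For the test problem of [3], with $\delta=1-c$, the best value of $\beta$ is
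$$\beta_*=\frac{1-\sqrt\delta}{1+\sqrt\delta}.$$
Chebyshev acceleration of source iteration gives the same factor.

We ask what else can be obtained from the same two half steps and linear combinations. Call $\ln(1/\rho)$ the *rate* of a method with factor $\rho$ per sweep. In the infinite medium, with the best shift, we obtain the following worst-case rates as $\delta\to0$.

| Class of methods | Rate, to leading order |
|---|---|
| Minimal residual algorithm of [3] | at most $\sqrt2\,\delta^{1/2}$ |
| SAS iteration | $2\,\delta^{1/2}$ |
| Best Krylov acceleration of SAS | $2\sqrt2\,\delta^{1/2}$ |
| Stationary methods (supremum) | $4\cdot27^{-1/4}\delta^{1/4}\approx1.755\,\delta^{1/4}$ |
| All methods, including adaptive ones | at most $3.92\,\delta^{1/4}$ |

The stationary optimum is found exactly for every $0<c<1$. On the square of optical thickness $\sigma$ with vacuum boundary conditions, we construct a method whose rate is at least of order $\max\{\delta^{1/4},\sigma^{-1/2}\}$ when this number is small. This includes pure scattering, where $\beta=1$ and the estimates of [3] give nothing.

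Faster methods exist when other solvers are allowed. Diffusion synthetic acceleration converges uniformly in $c$ [1], as Schlottbom recently proved on convex domains for constant total cross section and velocities on the sphere [8]. Transport synthetic acceleration uses auxiliary transport problems with modified cross sections [6, 7]. Our lower bounds do not cover diffusion solves or several shifts. A gain from a square root to a fourth root was also reported by Zhang and White [13] for GMRES applied to ADMM. In our problem GMRES cannot produce that gain.

Conformal mapping is classical in the analysis of semi-iterative methods [5]. The reduction of an optimal design problem to the Schwarz lemma comes from control theory [10] and has been applied to gradient methods [11]. Here two analytic functions must be designed together, and the main step is a cubic substitution that reduces them to one.

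Section 2 sets up the problem and Section 3 treats minimal residual acceleration. Section 4 gives the results on optimal iterations in the infinite medium, and Section 5 treats the square. Sections 6 and 7 contain numerical values and concluding remarks.

## 2 The SAS Iteration Method

We measure lengths in mean free paths. The test problem of [3] becomes
$$Tu:=Au+Su=q,\qquad A=\omega\cdot\nabla_x,\qquad S=\delta P+Q. \tag{1}$$
It is posed in the complex space $H=L^2(\Omega\times B,\,dx\,d\omega/\pi)$, where $B$ is the unit disc, $P$ is the average over $B$, and $Q=I-P$. The domain $\Omega$ is either a square of side $\sigma$, with zero inflow, or the plane. On the plane we assume $0<c<1$. In both cases $A$ is m-accretive.

For $\alpha>0$, a *sweep* is one application of $R=(\alpha+A)^{-1}$. The collision solve $(\alpha+S)^{-1}$ and the identity span the same operators as $P$ and $Q$. The methods that we study are therefore those built from $R$ and $P$.

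In the variable $v=(\alpha+A)u$, the SAS iteration is $v\mapsto Mv+2\alpha(\alpha+S)^{-1}q$, where
$$M=S_1A_1,\quad A_1=2\alpha R-I,\quad S_1=s_0P+s_1Q,\quad s_0=\frac{\alpha-\delta}{\alpha+\delta},\quad s_1=\frac{\alpha-1}{\alpha+1}.$$
Since $\|A_1\|\le1$, we have $\|M\|\le\beta(\alpha)=\max(|s_0|,|s_1|)$. The minimum $\beta_*$ is reached at $\alpha=\sqrt\delta$.

Square roots are principal throughout. We set
$$T(\lambda_0,\lambda_1)=A+\lambda_0P+\lambda_1Q,\qquad \Gamma(\lambda)=\{\sqrt{1+\tau/\lambda^2}:\tau\ge0\}\quad(\operatorname{Re}\lambda>0).$$

**Proposition 2.1** *Let $\Omega=\mathbb R^2$ and $\operatorname{Re}\lambda_1\ge0$. If*
$$\operatorname{Re}\lambda_1>0\quad\text{and}\quad 1-2\lambda_0/\lambda_1\notin\Gamma(\lambda_1), \tag{2}$$
*then $T(\lambda_0,\lambda_1)$ has a bounded inverse. Otherwise there are compactly supported unit vectors $u\in D(A)$ with $\|T(\lambda_0,\lambda_1)u\|$ arbitrarily small.*

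**Proof.** The Fourier transform in $x$ replaces $A$ by $i\xi\cdot\omega$. For $\operatorname{Re}\lambda>0$,
$$m(\lambda,\xi):=P\frac1{\lambda+i\xi\cdot\omega}=\frac2\pi\int_{-1}^1\frac{\sqrt{1-\mu^2}}{\lambda+i|\xi|\mu}\,d\mu=\frac{2}{\lambda+\sqrt{\lambda^2+|\xi|^2}}. \tag{3}$$
Let $\operatorname{Re}\lambda_1>0$. At each $\xi$, the operator is a rank one perturbation of multiplication by $\lambda_1+i\xi\cdot\omega$, with determinant $1-(\lambda_1-\lambda_0)m(\lambda_1,\xi)$. This determinant tends to 1 at infinity, and vanishes exactly when
$$\lambda_1-2\lambda_0=\sqrt{\lambda_1^2+|\xi|^2}. \tag{4}$$
Under (2) it is bounded away from zero, so the inverse is bounded. If (4) holds for some $\xi$, then $\Phi=(\lambda_1+i\xi\cdot\omega)^{-1}$ is a null vector at $\xi$.

If $\operatorname{Re}\lambda_1=0$, take $|\xi|>|\lambda_1|$ and a function $\Phi(\omega)$ of mean zero supported where $|\lambda_1+i\xi\cdot\omega|$ is small. In both cases we obtain $u$ by multiplying $e^{i\xi\cdot x}\Phi$ by a wide smooth cutoff and normalizing. □

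## 3 Minimal Residual Acceleration

The algorithm of [3] is a Krylov method for $I-M_J$, and left Gauss–Seidel preconditioning replaces this operator by $I-M_{GS}$, where
$$M_J=\begin{pmatrix}0&A_1\\S_1&0\end{pmatrix},\qquad M_{GS}=\begin{pmatrix}0&A_1\\0&M\end{pmatrix}.$$
Each product with $M$, $M_J$ or $M_{GS}$ costs one sweep. Over all initial residuals, the worst relative residual after $n$ steps of a Krylov method for $I-X$ is at least
$$\mu_n(X)=\sup_{\|r\|=1}\ \min\{\|p(X)r\|:\deg p\le n,\ p(1)=1\}.$$
Full GMRES attains this value.

**Proposition 3.1** *Let $\Omega=\mathbb R^2$, $1/2<c<1$ and $\gamma=(1-\sqrt{2\delta})/(1+\sqrt{2\delta})$. For all $\alpha>0$ and all $n$,*
$$\mu_n(M)\ge\gamma^n,\qquad\mu_n(M_{GS})\ge\gamma^n,\qquad\mu_n(M_J)\ge\gamma^{n/2}. \tag{5}$$
*If $\sqrt\delta<\alpha<1$, then*
$$\lim_{n\to\infty}\mu_n(M)^{1/n}=\frac{1-\sqrt d}{1+\sqrt d},\qquad d=\frac\delta\alpha\,\frac{s_0-s_1^2}{s_0+s_1^2}. \tag{6}$$
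*On the square, (5) holds for the lower limits as $\sigma\to\infty$.*

**Proof.** For $z\ne-s_0,-s_1$, we have
$$z-M=(z+S_1)\,T(\lambda_0,\lambda_1)R,\qquad\lambda_i=\alpha\frac{z-s_i}{z+s_i}. \tag{7}$$
Let $\Sigma$ be the union of the circle $|z|=|s_1|$ and the set of real $z$ with $|s_1|\le|z|\le s_0$. On the circle $\lambda_1$ is imaginary, and inside the real segments $\lambda_0<0<\lambda_1$. Thus (2) fails on a dense subset of $\Sigma$.

For such $z$, Proposition 2.1 gives approximate eigenvectors $f=(\alpha+A)u$ of $M$. Both $f$ and $A_1f=(\alpha-A)u$ have compact support. Moreover $(A_1f,zf)$ is an approximate eigenvector of $M_{GS}$ for $z$, and $(A_1f,yf)$ is one of $M_J$ for each $y$ with $y^2=z$.

Let $g$ be the Green function of the exterior of $\Sigma$ with pole at infinity, and let $\nu$ be the harmonic measure at the point 1. If $\deg p\le n$ and $p(1)=1$, subharmonicity gives $0\le ng(1)+\int\ln|p|\,d\nu$. By Jensen's inequality,
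$$\int|p|^2d\nu\ge e^{-2ng(1)}.$$
Approximate $\nu$ by masses $\nu_i$ at finitely many points $z_i$. Translate unit approximate eigenvectors $f_i$ to have disjoint supports, and put $r=\sum\sqrt{\nu_i}f_i$. The Gram matrix of $r,Mr,\dots,M^nr$ can then be made arbitrarily close to the moment matrix of $\nu$, which is positive definite. Hence $\mu_n(M)\ge e^{-ng(1)}$.

The same argument applies to $M_{GS}$. For $M_J$ we use $\{y:y^2\in\Sigma\}$, whose Green function is $g(y^2)/2$. The construction also fits in every sufficiently large square.

If $\alpha\le\sqrt\delta$, then $\Sigma$ is the circle and $e^{-g(1)}=|s_1|\ge\beta_*\ge\gamma$. If $\alpha>\sqrt\delta$, the map $z+s_1^2/z$ takes the exterior of $\Sigma$ onto that of $[-b,b]$, where $b=s_0+s_1^2/s_0$. Thus $e^{-g(1)}$ is the right side of the limit in (6). Since
$$d\le\frac\delta\alpha\,\frac{1-s_1^2}{1+s_1^2}=\frac{2\delta}{1+\alpha^2}\le2\delta,$$
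this proves (5).

Finally let $\sqrt\delta<\alpha<1$, so that $-s_0<s_1<0$. Squaring (4) gives
$$8\alpha^2(s_0-s_1)z(z-s_0)+|\xi|^2(z+s_0)^2(z+s_1)=0.$$
For $\xi\ne0$, the left side has alternating signs at $-\infty,-s_0,0,s_0$. Its roots are therefore real, as they are for $\xi=0$. By (7), Proposition 2.1 and $\|M\|\le s_0$, the spectrum of $M$ does not meet the exterior of $\Sigma$. Normalized Faber polynomials and the Cauchy integral formula give $\limsup\mu_n(M)^{1/n}\le e^{-g(1)}$, as in [5]. □

For $\alpha=\delta^{1/4}$ we have $d\sim2\delta$, so the gain $\sqrt2$ over SAS is attained in the limit. The loss of a factor two for $M_J$ is the usual one for block Jacobi forms [9].

## 4 Optimal Iteration Methods in the Infinite Medium

In this section $\Omega=\mathbb R^2$.

### 4.1 Stationary algorithms

A *stationary algorithm* with shift $\alpha>0$ and memory $J$ is a recursion
$$v^{(k)}=\sum_{j=1}^J\big(E_ju^{(k-j)}+F_jv^{(k-j)}\big)+Dq,\qquad u^{(k)}=Rv^{(k)}, \tag{8}$$
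where $E_j,F_j,D$ are linear combinations of $P$ and $Q$. It is *consistent* if the constant sequence $u^{(k)}=T^{-1}q$ satisfies (8) for every $q$. Examples are source iteration, SAS, its SOR acceleration, and their stationary multistep extrapolations.

The *factor* $\rho$ of the algorithm is the spectral radius of its companion operator, acting on $(v^{(k-1)},\dots,v^{(k-J)})\in H^J$. Equivalently, $|w|<1/\rho$ is the largest disc about 0 on which
$$\Theta(w)=I-\sum_{j=1}^Jw^j(E_jR+F_j)$$
is invertible.

We define
$$p(t)=\tfrac12(3t-t^3),\qquad \mathcal Y(h)=p\big(\sqrt{1+3h^2}\big)=\big(1-\tfrac32h^2\big)\sqrt{1+3h^2}.$$
The function $\mathcal Y$ decreases on $[0,\infty)$, with $\mathcal Y(0)=1$ and $\mathcal Y(1)=-1$, and
$$1-\mathcal Y(h)^2=\tfrac{27}4h^4(1-h^2). \tag{9}$$
Let $\alpha_*\in(0,1)$ and $\rho_*$ be given by
$$\mathcal Y(\alpha_*)=2c-1,\qquad\rho_*=\frac{1-\alpha_*}{1+\alpha_*}. \tag{10}$$
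By (9), $27\alpha_*^4(1-\alpha_*^2)=16c\delta$. Hence $\ln(1/\rho_*)\sim4(\delta/27)^{1/4}$ as $\delta\to0$.

Define real numbers $b_j$ by the expansion, valid for $|w|<1/\rho_*$,
$$\frac{\alpha_*\,(1-\mathcal Y(h(w)))}{2h(w)}=\alpha_*-\sum_{j\ge1}b_jw^j,\qquad h(w)=\frac{1-\rho_*w}{1+\rho_*w}. \tag{11}$$
Put $b_j^J=b_j$ for $j<J$ and $b_J^J=\sum_{j\ge J}b_j$. Our algorithm is
$$(\alpha_*+A)u^{(k)}=-\rho_*Q(\alpha_*-A)u^{(k-1)}+(1-\rho_*)Qq+\sum_{j=1}^Jb_j^JPu^{(k-j)}+Pq. \tag{12}$$
Its $Q$ component is that of the SAS step. Only the $P$ component is changed, and the additional memory consists of scalar fluxes.

### 4.2 Convergence results

The following property of the stability condition (2) is the key to the lower bound.

**Proposition 4.1** *On the open set $\mathcal U=\{(\lambda,Y):\operatorname{Re}\lambda>0,\ Y\notin\Gamma(\lambda)\}$ there is a holomorphic function $t$ such that*
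$$p(t(\lambda,Y))=Y,\qquad\operatorname{Re}t>0,\qquad t\notin(0,1].$$

**Proof.** The critical points of $p$ are $\pm1$, with values $\pm1$, and $1-p(t)=\frac12(t-1)^2(t+2)$. The set $\Gamma=\Gamma(\lambda)$ is a simple arc from 1 to $\infty$ in the right half plane. It avoids $i\mathbb R\cup[0,1)$. Since $p$ maps that set into itself, $p^{-1}(\Gamma)$ avoids it too.

Thus $p^{-1}(\Gamma)$ consists of an arc from $-2$ to $\infty$ in the left half plane and two arcs from 1 to $\infty$ in the right half plane. The last two form a Jordan curve on the Riemann sphere. The connected set $\{\operatorname{Re}t\le0\}\cup[0,1)$ lies on one side of this curve. Let $\mathcal V(\lambda)$ be the other side.

The domain $\mathcal V(\lambda)$ is a component of $p^{-1}(\mathbb C\setminus\Gamma)$ and contains no critical point. As $\mathbb C\setminus\Gamma$ is simply connected, $p$ maps $\mathcal V(\lambda)$ bijectively onto it. Let $t(\lambda,\cdot)$ be the inverse.

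The Jordan curve varies continuously with $\lambda$. So a small closed disc about $t(\lambda,Y)$ remains in $\mathcal V(\lambda')$ for $\lambda'$ near $\lambda$. Locally $t$ is therefore a fixed inverse branch of $p$, and it is holomorphic. □

**Proposition 4.2 (Optimal stationary factor).** *Let $\Omega=\mathbb R^2$ and $0<c<1$. Every consistent algorithm (8) has $\rho\ge\rho_*$, whatever its shift and memory. The algorithms (12) are consistent, and their factors tend to $\rho_*$ as $J\to\infty$.*

**Proof.** *Lower bound.* We may assume $\rho<1$. Fix $r\in(\rho,1)$ and let $|w|<1/r$. Write
$$I-\sum w^jF_j=n_0(w)P+n_1(w)Q=N(w),\qquad\sum w^jE_j=e_0(w)P+e_1(w)Q.$$
Suppose that $n_0(w)=0$. Then $\Theta(w)^*f=-\overline{e_0(w)}R^*f$ for $f\in PH$. But $R^*(e^{i\ell x_1}f)\to0$ as $\ell\to\infty$, by dominated convergence in Fourier variables. This contradicts the invertibility of $\Theta(w)$. The same argument on $QH$ shows that $n_1(w)\ne0$.

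The functions $\lambda_i=\alpha-e_i/n_i$ are therefore holomorphic, and
$$\Theta(w)=N(w)\,T(\lambda_0(w),\lambda_1(w))R,\qquad\lambda_0(0)=\lambda_1(0)=\alpha. \tag{13}$$
Consistency means that $N(1)T(\lambda_0(1),\lambda_1(1))=DT$. Since $PA$ and $QA$ are unbounded, it forces $D=N(1)$, and then $\lambda_0(1)=\delta$ and $\lambda_1(1)=1$.

By Proposition 2.1, $\operatorname{Re}\lambda_1$ never vanishes, so it stays positive. The same proposition then shows that $(\lambda_1,Y)$ lies in $\mathcal U$, where $Y=1-2\lambda_0/\lambda_1$. Put
$$t(w)=t(\lambda_1(w),Y(w)),\qquad \tilde h(w)=\sqrt{(t(w)^2-1)/3}.$$
By Proposition 4.1, $t^2-1\notin(-\infty,0]$. Thus $\tilde h$ is holomorphic and has positive real part.

At $w=0$ we have $Y=-1$. The roots of $p(t)=-1$ are $-1$ and $2$, so $t(0)=2$ and $\tilde h(0)=1$. At $w=1$ we have $Y=2c-1$. The three roots of $p(t)=2c-1$ lie in $(-2,-1)$, $(-1,1)$ and $(1,2)$. Only the last is allowed, so $\tilde h(1)=\alpha_*$.

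The Schwarz lemma now gives
$$\left|\frac{1-\tilde h(w)}{1+\tilde h(w)}\right|\le r|w|.$$
Taking $w=1$ and letting $r\downarrow\rho$, we obtain $\rho_*\le\rho$.

*Upper bound.* For (12), identity (13) holds with
$$N=P+(1-\rho_*w)Q,\qquad\lambda_1=\alpha_*/h,\qquad\lambda_0=\alpha_*-\sum b_j^Jw^j.$$
Since $h(1)=\alpha_*$, we get $\lambda_1(1)=1$ and $\lambda_0(1)=\delta$. Also $D=N(1)$, so the algorithm is consistent.

Fix $r\in(\rho_*,1)$. On $|w|\le1/r$ we have $\operatorname{Re}h>0$, and $1-2\lambda_0/\lambda_1$ tends uniformly to $\mathcal Y(h)$ as $J\to\infty$. Suppose that $\mathcal Y(h)\in\Gamma(\alpha_*/h)$. Then $\mathcal Y(h)=\sqrt{1+\tau h^2}$ for some $\tau\ge0$, and (9) gives
$$\tfrac{27}4h^2(h^2-1)=\tau.$$
This quadratic equation for $h^2$ has one root in $(-\infty,0]$ and one in $[1,\infty)$. Since $\operatorname{Re}h>0$, we must have $h\ge1$. But then $\mathcal Y(h)\le-1$, whereas $\Gamma$ lies in the right half plane.

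Hence $(\lambda_1,\mathcal Y(h))$ stays in a compact subset of $\mathcal U$. For large $J$, condition (2) holds throughout $|w|\le1/r$, and so $\rho\le r$. □

### 4.3 Nonstationary and adaptive algorithms

Let $V_n$ be the span of all vectors obtained from $q$ by applying $R$ at most $n$ times and $P$ any number of times, in any order. It contains the output of every algorithm that starts from zero and uses $n$ sweeps with shift $\alpha$, collision solves and linear combinations. The coefficients may depend on the data in any way.

**Proposition 4.3** *Let $\Omega=\mathbb R^2$, $q(x,\omega)=e^{-|x|^2}$ and $u=T^{-1}q$. Put $\rho=\limsup_n\operatorname{dist}(u,V_n)^{1/n}$. Then, uniformly in $\alpha>0$ as $\delta\to0$,*
$$\ln(1/\rho)\le\Big(2\sqrt{1+2\sqrt2}+o(1)\Big)\delta^{1/4}. \tag{14}$$

**Proof.** We use the Bernstein–Walsh principle [12] in the following form. Let $K$ be a real segment and $g_K$ the Green function of its complement in the sphere. Let $f_n$ be rational, with poles only at fixed points $a_i\notin K$, of orders at most $\nu_in$. Put $\mathcal G=\sum\nu_ig_K(\cdot,a_i)$. If $\|f-f_n\|_{L^2(K)}=O(r^n)$ with $r<1$, then $f$ extends holomorphically to $\{\mathcal G<\ln(1/r)\}$.

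To see this, apply the maximum principle to $\varphi=f_n-f_{n-1}$, which gives $|\varphi|\le e^{n\mathcal G}\max_K|\varphi|$. Cauchy's estimate then gives $\max_K|\varphi'|\le Cn^2\max_K|\varphi|$, and hence $\max_K|\varphi|\le C'n\|\varphi\|_{L^2(K)}$. The telescoping series therefore converges locally uniformly on the stated set.

We may assume $\rho<1$. Fix $r\in(\rho,1)$ and choose $u_n\in V_n$ with $\sum r^{-2n}\|u-u_n\|^2<\infty$.

*Small shifts.* Let $\alpha<1$. For almost every $\xi$, the error in $L^2(B)$ at frequency $\xi$ is $O(r^n)$. With $\tau=\xi\cdot\omega$, the function $\hat u(\xi,\cdot)$ is a nonzero multiple of $(1+i\tau)^{-1}$. The function $\hat u_n(\xi,\cdot)$ is a polynomial of degree at most $n$ in $(\alpha+i\tau)^{-1}$.

The density of $\tau$ is bounded below on $K=[-|\xi|/2,|\xi|/2]$. The pole at $\tau=i$ therefore forces $\ln(1/r)\le g_K(i,i\alpha)$. Letting $|\xi|\to\infty$ gives
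$$\ln(1/r)\le\ln\frac{1+\alpha}{1-\alpha}. \tag{15}$$

*Large shifts.* Let $c>1/2$ and $\alpha>\kappa:=2\sqrt{c\delta}$. Put $s=\sqrt{\alpha^2+|\xi|^2}$ and $y=\alpha/s\in(0,1]$. We have
$$\partial_\alpha(\alpha+s)^{-1}=-s^{-1}(\alpha+s)^{-1},\qquad\partial_\alpha s^{-k}=-k\alpha s^{-k-2}.$$
Differentiating (3) thus shows that $m_j=P(\alpha+i\xi\cdot\omega)^{-j}$ is $y/(1+y)$ times a polynomial in $y$ of degree at most $2j-2$.

The ratio $P\hat u_n/\hat q$ is a combination of products $m_{j_1}\cdots m_{j_k}$ with $\sum j_i\le n$. It is therefore rational in $y$, with poles of order at most $2n$ at $\infty$ and at most $n$ at $-1$. On each $K=[\eta,1]$ with $\eta>0$, it approximates
$$\frac{P\hat u}{\hat q}=\frac2{1-2c+\sqrt{1+\alpha^2(y^{-2}-1)}}$$
with $L^2$ error $O(r^n)$. This function is analytic on $(0,y_0)$ and blows up at $y_0=(1-\kappa^2/\alpha^2)^{-1/2}$. Hence $\ln(1/r)\le\max_{[1,y_0]}\mathcal G$.

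Now let $\eta\to0$. The map $\sqrt{1-1/y}$ takes the complement of $[0,1]$ onto the right half plane, and sends $\infty$ and $-1$ to $1$ and $\sqrt2$. We obtain
$$\ln(1/r)\le4\operatorname{artanh}\chi+2\operatorname{artanh}\frac\chi{\sqrt2},\qquad\chi^2=1-\sqrt{1-\kappa^2/\alpha^2}. \tag{16}$$

The bound (15) increases with $\alpha$, and (16) decreases. At $\alpha_0=\sqrt{1+2\sqrt2}\,\delta^{1/4}$, both are asymptotic to $2\alpha_0$. Using (15) for $\alpha\le\alpha_0$ and (16) otherwise, and letting $r\downarrow\rho$, proves (14). □

## 5 The Square with Vacuum Boundary Conditions

### 5.1 A nested algorithm

Let $\Omega$ be the square of side $\sigma$ and let $0<c\le1$. Assume that $\Lambda:=\min\{\sigma,\delta^{-1/2}\}\ge2$, and set
$$\alpha=\Lambda^{-1/2},\qquad\varepsilon=\delta/\alpha^2\le\tfrac12,\qquad s=\frac{1-\alpha}{1+\alpha},\qquad U=(P-Q)A_1.$$
The operator $U$ is a contraction. All the operators below are real, so we work with real functions.

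The shift $\alpha$ is optimal for the more absorbing collision operator $S'=\alpha^2P+Q$, whose SAS operator is $sU$:
$$2\alpha(\alpha+S')^{-1}(A+S')R=I-sU. \tag{17}$$
We have $T=A+S'-(1-\varepsilon)\alpha^2P$ and $2\alpha PR=P(I+U)$. Problem (1) is therefore equivalent to $\tilde Tv=\tilde q$ with $u=Rv$, where
$$\tilde T=I-sU-\tfrac12(1-\varepsilon)(1-s)P(I+U),\qquad\tilde q=2\alpha(\alpha+S')^{-1}q.$$

Let $D_0=I-\alpha PR$ on $PH$. It is self-adjoint, because the reversal $\omega\mapsto-\omega$ exchanges $R$ and $R^*$. Chebyshev polynomials provide a polynomial $\pi_0$ of degree $O(1/\alpha)$ with $|1-\tau\pi_0(\tau)|\le\frac12$ on $[\alpha^2/200,2]$. With $k=\lceil5/\alpha\rceil$, put
$$Z=\frac1{1-s^k}\sum_{j=0}^{k-1}(sU)^j,\qquad G=Q+\pi_0(\varepsilon+D_0)P.$$
For a step size $\theta>0$, the algorithm is
$$g^{(0)}=0,\qquad g^{(j+1)}=g^{(j)}+\theta G\big(\tilde q-\tilde TZg^{(j)}\big),\qquad u^{(j)}=RZg^{(j)}. \tag{18}$$
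Each step costs $O(\sqrt\Lambda)$ sweeps, all with the same shift. The use of a more absorbing problem and of a stretched problem follows transport synthetic acceleration [6, 7]. Here one sweep operator serves for both.

### 5.2 Convergence results

For $f\in H_0^1(\Omega)$ we have $PAf=0$, and so
$$U(\alpha+A)f=(P-Q)(\alpha-A)f=(\alpha+A)f. \tag{19}$$
Let $\Pi$ be the orthogonal projection onto the orthogonal complement of these vectors. A vector fixed by a contraction is fixed by its adjoint, so $\Pi$ commutes with $U$ and $U^*$. For $\phi\in PH$,
$$\|\Pi\phi\|^2=\min_{f\in H_0^1}\big(\|\phi-f\|^2+\alpha^{-2}\|Af\|^2\big). \tag{20}$$
The next estimate compares transport with diffusion, as in the theory of synthetic acceleration [8].

**Proposition 5.1** *Let $0<a\le b$ with $ab=\alpha^2$. Let $\phi\in PH$, and let $\psi\in D(A)$ solve $T(a,b)\psi=a\phi$. Then*
$$\tfrac1{100}\|\Pi\phi\|^2\le(\phi-P\psi,\phi)\le\|\Pi\phi\|^2.$$

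**Proof.** Write $\partial=\omega\cdot\nabla$. Let $\langle\cdot,\cdot\rangle_+$ and $|\cdot|_+$ be the inner product and norm on the outflow boundary, with weight $\omega\cdot n$. Put $e=\phi-P\psi$, so that $A\psi=ae-bQ\psi$. Testing this equation with $\psi$ gives
$$\mathcal E^2:=(e,\phi)=\|e\|^2+\frac ba\|Q\psi\|^2+\frac1{2a}|\psi|_+^2.$$
Let $f$ be the minimizer in (20) and put $\mu=\|\Pi\phi\|$. Since $a(e,f)=-(Q\psi,\partial f)$, the Cauchy–Schwarz inequality gives
$$\mathcal E^2=(e,\phi-f)+(e,f)\le\mathcal E\mu.$$
This is the upper bound.

The minimizer satisfies $\alpha^2(\phi-f)=-\frac14\Delta f=-P\partial^2f$, and $\mu^2=(\phi-f,\phi)$. Sine series show that $f\in H^2$ and that its Hessian has the same $L^2$ norm as $\Delta f$. Thus
$$\|\partial f\|\le\alpha\mu,\qquad\|\partial^2f\|\le4\alpha^2\mu.$$
On almost every chord, $f$ vanishes at both ends, so $\partial f$ vanishes somewhere. Integrating from that point, and then over the chords, gives
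$$|\partial f|_+^2\le2\|\partial f\|\,\|\partial^2f\|\le8\alpha^3\mu^2.$$

We now insert $\phi=e+\psi-Q\psi$ and integrate by parts, using $P\partial f=0$:
$$\alpha^2\mu^2=\alpha^2(\phi-f,e)-b(\partial f,Q\psi)-\langle\partial f,\psi\rangle_++(\partial^2f,Q\psi).$$
As $a\le\alpha\le b$, the four terms are bounded by $1$, $1$, $4$ and $4$ times $\alpha^2\mu\mathcal E$. Hence $\mu\le10\,\mathcal E$. □

**Proposition 5.2** *There are absolute constants $\theta,C>0$ with the following property. On the square, for $0<c\le1$, $\Lambda\ge2$ and $q\in H$, the last output $u_n$ of (18) available after $n$ sweeps satisfies*
$$\|(\alpha+A)(u-u_n)\|\le C\Lambda\exp\Big(-\frac n{C\sqrt\Lambda}\Big)\|(\alpha+A)u\|.$$

**Proof.** The operator $V=(U-s)(I-sU)^{-1}$ is a contraction, because
$$\|(I-sU)f\|^2-\|(U-s)f\|^2=(1-s^2)(\|f\|^2-\|Uf\|^2).$$
Put $W=\frac12(I-V)$, so that $I-W=\frac12(1-s)(I+U)(I-sU)^{-1}$. Then
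$$\tilde TZ=L(I-X),\qquad L=Q+\varepsilon P+(1-\varepsilon)PW,\qquad X=\frac{s^k(U^k-I)}{1-s^k}.$$
Since $s^k\le e^{-10}$, we have $\|X\|\le10^{-4}$. By (19), $W=\Pi W\Pi$ and $X=\Pi X\Pi$. This last identity is what allows the inner SAS iteration to stop at a fixed accuracy.

By (17), the solution in Proposition 5.1 for $(a,b)=(\alpha^2,1)$ has $P\psi=P(I-W)\phi$. For $(a,b)=(\alpha,\alpha)$ it has $\phi-P\psi=D_0\phi$. Thus both $(W\phi,\phi)$ and $(D_0\phi,\phi)$ lie between $\frac1{100}\|\Pi\phi\|^2$ and $\|\Pi\phi\|^2$.

Define a norm by
$$[g]^2=\|Qg\|^2+\varepsilon\|Pg\|^2+\|\Pi Pg\|^2.$$
It satisfies $\|\Pi g\|\le\sqrt2\,[g]$. Either $\varepsilon=\alpha^2$, or $\sigma=\alpha^{-2}$. In the second case the first Dirichlet eigenvalue of $-\frac14\Delta$ exceeds $\alpha^4$, and (20) gives $\|\Pi\phi\|^2\ge\frac12\alpha^2\|\phi\|^2$. In both cases the spectrum of $\varepsilon+D_0$ lies in $[\alpha^2/200,2]$. Therefore $G$ is positive definite, and $(G^{-1}g,g)$ is equivalent to $[g]^2$ with absolute constants.

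Let $\phi=Pg$. Since $\|V^*\|\le1$, we have $\|W^*\phi\|^2\le(W\phi,\phi)$. It follows that
$$\begin{aligned}(Lg,g)&=\|Qg\|^2+\varepsilon\|\phi\|^2+(1-\varepsilon)\big((W\phi,\phi)+(Qg,W^*\phi)\big)\\&\ge\tfrac12\|Qg\|^2+\varepsilon\|\phi\|^2+\tfrac14(W\phi,\phi)\ \ge\ \tfrac1{400}[g]^2.\end{aligned}$$
From $W=\Pi W\Pi$ we also get $|(Lg,g')|\le3[g][g']$. Finally $L^*=I-(1-\varepsilon)(I-W^*)P$, and $I-W^*$ is a contraction commuting with $\Pi$. Hence
$$|(LXg,g')|\le10^{-4}\|\Pi g\|\big(\|\Pi g'\|+\|\Pi Pg'\|\big)\le4\cdot10^{-4}[g][g'].$$

Thus $G^{1/2}\tilde TZG^{1/2}$ is bounded and coercive with absolute constants. For a small absolute $\theta$, each step of (18) contracts the error in $g$ by an absolute factor in the norm $(G^{-1}\cdot,\cdot)^{1/2}$. The operators $G^{1/2}$ and $Z=(I-sU)^{-1}(I-X)$ have condition numbers $O(1/\alpha)$. Returning to $v=Zg$ therefore costs the factor $C\alpha^{-2}=C\Lambda$. □

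The estimates of [3] are uniform in the optical thickness. For fixed linear methods, estimates of that kind obey the lower bounds of Section 4.

**Proposition 5.3** *Fix $0<c<1$ and $\alpha>0$, and let $C$ and $r$ be independent of $\sigma$.*

*(a) If the $n$-th power of the companion operator of a fixed consistent algorithm (8) has norm at most $Cr^n$ for all $n$, on arbitrarily large squares, then $r\ge\rho_*$.*

*(b) Let $\mathcal P_n$ be polynomials in $R$ and $P$, of degree at most $n$ in $R$, with coefficients independent of $\sigma$. If $\|T^{-1}-\mathcal P_n\|\le Cr^n$ for all $n$, on arbitrarily large squares, then $\ln(1/r)$ is bounded by the right side of (14).*

**Proof.** Centre the squares at the origin and extend functions by zero. By convexity, the sweep on $\Omega$ is $1_\Omega R1_\Omega$, where $R$ is the sweep on the plane. It converges strongly to $R$ as $\sigma\to\infty$. Strong convergence follows for every fixed polynomial in $R$ and $P$. It also follows for
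$$T^{-1}=\sum_{j\ge0}\big(c(I+A)^{-1}P\big)^j(I+A)^{-1},$$
since this series converges in norm uniformly in $\sigma$. The assumed bounds thus pass to the plane, where Propositions 4.2 and 4.3 apply. □

For $\sigma\ge\delta^{-1/2}$, algorithm (18) satisfies the hypotheses of (b). Its rate is therefore optimal in that class up to an absolute constant as $c\to1$.

## 6 Numerical Values

Table 1 evaluates the closed formulas above. It does not report runs of a discretized solver.

| $c$ | SAS, $\beta_*$ | Minres of [3], at least $\gamma^{1/2}$ | Krylov on SAS, at least $\gamma$ | Stationary optimum, $\rho_*$ | $\alpha_*$ |
|---|---|---|---|---|---|
| 0.9 | 0.519 | 0.618 | 0.382 | 0.316 | 0.520 |
| 0.99 | 0.818 | 0.867 | 0.752 | 0.559 | 0.283 |
| 0.999 | 0.939 | 0.956 | 0.914 | 0.729 | 0.157 |
| 0.9999 | 0.980 | 0.986 | 0.972 | 0.838 | 0.088 |

Table 1: Worst-case convergence factors per sweep in the infinite medium.

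At $c=0.9999$, the factor $\beta_*$ corresponds to about 115 sweeps per decimal digit, and $\rho_*$ to about 13. The comparison between Minres and SAS does not conflict with the experiments of [3], which use a particular source, a fixed mesh and other shifts.

## 7 Conclusion

For the homogeneous test problem, the minimal residual estimate of [3] has the right order in $1-c$, and no Krylov acceleration of SAS changes that order. The two half steps themselves allow the exponent $1/2$ to be replaced by $1/4$. In the infinite medium they allow no smaller exponent, and (10) is the exact limit for stationary algorithms.

Some questions remain open. We do not know the best constant for adaptive algorithms, or whether $\rho_*$ can be approached under vacuum boundary conditions. On the square, the fourth-root lower bound is proved only for coefficients independent of the source and the thickness. The exact value (10) relies on formula (3), and we make no claim about algorithm (12) after angular discretization.
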